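\documentclass{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{LSB}{Theorem (Lehmann--Scheff\'e, Bondesson)}
\newtheorem*{Cas}{Theorem (Cassels)}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\bLa}{\overline{\Lambda}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\renewcommand{\th}{\theta}
\newcommand{\Th}{\Theta}
\newcommand{\E}{\operatorname{\mathsf{E}}}
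\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\ii}{\operatorname{I}}

\begin{document}

\title[Sample sizes for best unbiased estimators]{The sample sizes at which a best unbiased estimator exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider independent identically distributed observations with finitely many possible values, each of positive probability under every member of an otherwise arbitrary model. It is shown that a parameter with a uniformly minimum variance unbiased estimator (UMVUE) for infinitely many sample sizes has one for every sample size at which it is unbiasedly estimable. The UMVUE is then exactly a conditional expectation given the natural statistic of an exponential family determined by the model, which gives a converse to the Lehmann--Scheff\'e theorem. The proof passes from large samples to small ones by interpolation in the sample size and reduction modulo a prime. The dichotomy is sharp, since every finite set of sample sizes occurs. For several independent samples it fails, and it is undecidable whether a given parameter has a UMVUE for some choice of sample sizes, each at least two.
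\end{abstract}

\maketitle

Let $X$ be a nonempty finite set, and let $\PP=(\P_\th)_{\th\in\Th}$ be a family of probability distributions on $X$, indexed by any nonempty set $\Th$. The standing assumption is that
\begin{equation}\label{eq:pos}
\P_\th(x)>0\quad\text{for all $x\in X$ and $\th\in\Th$.}
\end{equation}
Let $Y_1,Y_2,\dots$ be independent observations with distribution $\P_\th$. Their joint law is also written $\P_\th$, and the corresponding expectation is $\E_\th$. A statistic based on $n$ observations is a function on $X^n$, evaluated at $(Y_1,\dots,Y_n)$. It may also be regarded as based on any larger number of observations.

A real-valued statistic $T$ is unbiased for a function $b\colon\Th\to\R$ if $\E_\th T=b(\th)$ for all $\th$. It is a uniformly minimum variance unbiased estimator (UMVUE) of $b$ at sample size $n$ if it is based on $n$ observations, is unbiased for $b$, and has the least variance among such statistics at every $\th$. Recall the classical criterion: at a given sample size, $T$ is a UMVUE of its expectation iff
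\begin{equation}\label{eq:orth}
\E_\th TH=0\quad\text{for all $\th$ and all unbiased estimators $H$ of zero.}
\end{equation}
Hence the UMVUEs at a given sample size form an algebra. Since $X^n$ is finite, every function of finitely many of them is again a UMVUE; see \cite{bahadur,pinelis}.

Pinelis \cite{pinelis} characterized the UMVUEs of a single finite experiment by a linear independence property of its likelihood functions. In an estimation problem, however, one starts with the function $b$, and the number of observations varies. The subject of this paper is the set
\[
\NN(b):=\{n\ge1\colon b\text{ has a UMVUE at sample size }n\}.
\]
The standard way to show that $n\in\NN(b)$ is the theorem of Lehmann and Scheff\'e \cite{LS}, as extended by Bondesson \cite{bondesson}. For finite experiments it reads as follows.

\begin{LSB}
If a model is a union of submodels, and a statistic $S$ is complete and sufficient for each of them, then every real function of $S$ is a UMVUE.
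\end{LSB}

Each model comes with a canonical candidate for $S$. Let $L$ be the set of all $f\in\R^X$ such that $f(Y_1)+\dots+f(Y_n)$ is a UMVUE for every $n$. This is a linear space containing the constants. Take a basis $f_1,\dots,f_r$ of $L$ and put
\[
S_n:=\sum_{i=1}^n\big(f_1(Y_i),\dots,f_r(Y_i)\big).
\]
All real functions of $S_n$ are UMVUEs, although $S_n$ need not be sufficient.

\begin{theorem}\label{th:main}
Let $X$ be finite and let \eqref{eq:pos} hold. For each $k\ge1$ there is a number $C=C(\PP,k)$ such that, for any statistic $h\colon X^k\to\R$ and $b(\th):=\E_\th h$, the following are equivalent:
\begin{enumerate}
\item[(i)] $b$ has a UMVUE for more than $C$ sample sizes;
\item[(ii)] $b$ has a UMVUE for every sample size $n\ge k$;
\item[(iii)] for every $n\ge k$, the conditional expectation $\E_\th(h\,|\,S_n)$ does not depend on $\th$.
\end{enumerate}
If these conditions hold, the conditional expectation in \textup{(iii)} is the UMVUE of $b$.
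\end{theorem}

This leads to a complete list of the possible sets $\NN(b)$.

\begin{theorem}\label{th:sets}
A set of positive integers equals $\NN(b)$, for some model on a finite set satisfying \eqref{eq:pos} and some $b$, iff it is finite or of the form $\{k,k+1,\dots\}$. Every finite set is attained by a function $b$ that has an unbiased estimator based on one observation.
\end{theorem}

The theorems are proved after the corollaries and examples. First we explain why Theorem~\ref{th:main} is a converse to the theorem quoted before it. For $f\in\R^X$, let $\P_{\th,f}$ be the distribution on $X$ proportional to $e^f\P_\th$.

\begin{proposition}\label{prop:tilt}
A function $f$ belongs to $L$ iff every homogeneous polynomial on $\R^X$ that vanishes on $\PP$ also vanishes at $\P_{\th,tf}$ for all $\th\in\Th$ and $t\in\R$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:tilt}]
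The expectation of a statistic on $X^n$ is a homogeneous polynomial of degree $n$ in the cell probabilities, and all such polynomials arise in this way. Put $T:=\sum_{i\le n}f(Y_i)$. The stated condition then says that $\E_\th e^{tT}H=0$ for all $n,t,\th$ and all unbiased estimators $H$ of zero. If $f\in L$, this follows from \eqref{eq:orth}, because $e^{tT}$ is a UMVUE. For the converse, differentiate at $t=0$.
\end{proof}

So the enlarged model $(\P_{\th,f})_{\th\in\Th,\,f\in L}$ has the same unbiased estimators of zero as $\PP$, at every sample size. It is a union, over $\th$, of full exponential families for which $S_n$ is complete and sufficient. Theorem~\ref{th:main} says that whenever $\NN(b)$ is infinite, the UMVUE of $b$ at each sample size is the one that the Lehmann--Scheff\'e--Bondesson theorem produces from these families.

The earlier structural results known to me concern one sample size at a time. Bahadur \cite{bahadur} described the bounded UMVUEs by a sigma-algebra; see also \cite{KMM,KM16}. For finite experiments, Kagan and Konikov \cite{KK} and Pinelis \cite{pinelis} made the description explicit, and their criterion is the starting point here. The result closest to the last assertion of Theorem~\ref{th:main} is due to Kagan and Palamodov \cite{KP} and Unni \cite{unni}; see \cite[Lemma~2]{KM13}. It treats exponential families whose natural statistic has a Lebesgue density and whose natural parameters obey polynomial constraints. There the UMVUEs are the functions of those linear components of the natural statistic whose parameters are left unconstrained. For categorical data, the analogous description can fail at every sample size.

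\begin{example}
Let $X=\{1,2,3\}$ and $\Th=(0,1)$, and let $\P_\th$ be proportional to $(1-\th^2,\,2\th,\,1+\th^2)$. The homogeneous polynomials vanishing on $\PP$ are the multiples of $z_1^2+z_2^2-z_3^2$. By Proposition~\ref{prop:tilt}, $L$ consists of the constants, so $S_n$ is constant.

These polynomials still vanish when the sign of $\P_\th(1)$ is changed. By \eqref{eq:orth}, the statistic $(-1)^{\#\{i\le n\colon Y_i=1\}}$ is therefore a UMVUE. Its expectation is $\th^n$. Thus a nonconstant UMVUE exists at each sample size. Nevertheless, Theorem~\ref{th:main} shows that $\NN(b)$ is finite for every nonconstant $b$.
\end{example}

Bahadur's converse to the Lehmann--Scheff\'e theorem derives a complete sufficient statistic from the existence of UMVUEs for all estimable functions; see \cite{bahadur} and \cite[Theorem~3.2]{KMM}. Under repeated sampling, the cell probabilities are enough.

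\begin{corollary}\label{cor:cs}
Assume \eqref{eq:pos}. If, for each $x\in X$, the function $\th\mapsto\P_\th(x)$ has a UMVUE for more than $C(\PP,1)$ sample sizes, then $S_n$ is complete and sufficient for every $n$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:cs}]
By Theorem~\ref{th:main} and symmetry, the law of $Y_n$ given $S_n$ is free of $\th$ for every $n$. The law of $(Y_1,\dots,Y_{n-1})$ given $(S_n,Y_n)$ is its law given $S_{n-1}$. Sufficiency follows by induction on $n$. If $u(S_n)$ is unbiased for zero, take $T=H=u(S_n)$ in \eqref{eq:orth} to get $u(S_n)=0$.
\end{proof}

Theorem~\ref{th:main} also gives explicit answers in standard models that are not exponential families.

\begin{corollary}[Latent class models]\label{cor:lc}
Let $X$ be the set of cells of a two-way table with more than $d$ rows and more than $d$ columns, where $d\ge2$. Let $\PP$ consist of all mixtures of at most $d$ positive product distributions. Then $\NN(b)$ is infinite iff $b$ is a polynomial in the row marginal distribution plus a polynomial in the column marginal distribution.
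\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lc}]
Rescaling rows and columns, and then normalizing, preserves $\PP$. So $L$ contains all functions of the form $f'(i)+f''(j)$.

Conversely, let $f\in L$. Apply Proposition~\ref{prop:tilt} to the minors of order $d+1$. By continuity, entrywise multiplication by $e^f$ maps any sum of $d$ nonnegative matrices of rank one to a matrix of rank at most $d$. Take the matrix that has a $2\times2$ block of ones in rows $i,i'$ and columns $j,j'$, an identity block of order $d-1$ in other rows and columns, and zeros elsewhere. This gives $f(i,j)+f(i',j')=f(i,j')+f(i',j)$. Hence $S_n$ is equivalent to the row and column totals of the sample. The ``if'' part follows, since for large $n$ a function $b$ of the stated form has an unbiased estimator depending only on these totals.

Now let $\NN(b)$ be infinite. By Theorem~\ref{th:main}, for some $k$ and all $n\ge k$ the UMVUE $T_n$ of $b$ is a function of the totals. Regard $b$ as a function of the distribution, and put $F(a,c):=b(a\otimes c)$ for positive probability vectors $a,c$. Let $\xi,\eta$ be vectors with zero sums. For small $\ep\ge0$, the distribution $a\otimes c+\ep\,\xi\otimes\eta$ is in $\PP$, being the average of the two products $(a\pm\sqrt\ep\,\xi)\otimes(c\pm\sqrt\ep\,\eta)$. Let
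\[
I_n:=\int T_n\,d\big[(\xi\otimes\eta)\otimes(a\otimes c)^{\otimes(n-1)}\big].
\]
The statistic $T_n$ is symmetric in the $n$ row labels and, separately, in the $n$ column labels. Therefore
\[
\frac{d}{d\ep}\,b(a\otimes c+\ep\,\xi\otimes\eta)\Big|_{\ep=0+}=nI_n,
\qquad \partial_\xi\partial_\eta F(a,c)=n^2I_n .
\]
Neither left side depends on $n$, so both vanish. Thus $F(a,c)=F_1(a)+F_2(c)$ with polynomials $F_1,F_2$ of degree at most $k$.

On all of $\PP$, the function $F_1+F_2$ of the marginals has an unbiased estimator based on the totals of $k$ observations. This estimator has the same expectation as $T_k$ under the product distributions, for which the totals are complete. So it equals $T_k$, and $b=F_1+F_2$.
\end{proof}

The dichotomy in Theorem~\ref{th:main} is special to one-sample problems. In an $s$-sample model one observes $s$ independent samples, of sizes $n_1,\dots,n_s$, from distributions $\P^1_\th,\dots,\P^s_\th$ on finite sets. Call such a model, together with a function $b$, \emph{rational} if $\Th=(0,\infty)^d$ for some $d$, all cell probabilities are positive, and these probabilities and $b$ are rational functions of $\th$ over $\Q$.

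\begin{theorem}\label{th:several}
From any polynomial $F\in\Z[x_1,\dots,x_r]$ one can effectively construct an integer $s\ge r$ and a rational $s$-sample model with a function $b$, having the following properties. The function $b$ is unbiasedly estimable whenever all sample sizes are at least $2$. Integers $n_1,\dots,n_r\ge2$ satisfy $F(n_1,\dots,n_r)=0$ iff $b$ has a UMVUE at sample sizes $n_1,\dots,n_s$ for some $n_{r+1},\dots,n_s\ge2$.

Consequently, no algorithm decides, given a rational several-sample model with a function $b$, whether $b$ has a UMVUE for some choice of sample sizes, each at least $2$.
\end{theorem}

\begin{remark}
On a finite sample space, being a UMVUE is the same as being best unbiased for all convex loss functions; see \cite[Proposition~9]{pinelis}. So the results above hold for that notion of optimality too. By continuity, Theorem~\ref{th:main} extends to models in which the members satisfying \eqref{eq:pos} are dense, with $\th$ in (iii) restricted to those members. I do not know whether the equivalence of ``infinitely many $n$'' and ``all $n\ge k$'' survives for other models with varying support, or for infinite $X$.
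\end{remark}

\bigskip

We turn to the proofs. In a finite experiment, the likelihood function of an outcome is its probability as a function of $\th$. By \cite[Theorem~1]{pinelis}, a statistic is a UMVUE iff the linear spans of the likelihood functions over its different level sets form a direct sum. In other words, every linear relation among the likelihood functions must split into relations on the level sets. Call a set of outcomes a \emph{circuit} if their likelihood functions form a minimal linearly dependent family. The relation on a circuit cannot split, and such relations span all relations. Hence
\begin{equation}\label{eq:circ}
\text{a statistic is a UMVUE iff it is constant on every circuit.}
\end{equation}

Let $\Z_+:=\{0,1,\dots\}$, let $e_x$ $(x\in X)$ be the standard basis of $\Z^X$, and write $|\al|:=\sum_x\al_x$. Inequalities between vectors are meant coordinatewise. The count vector of the sample is $N_n:=e_{Y_1}+\dots+e_{Y_n}$. All samples with count vector $\al$ have the same positive likelihood function
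\[
\ell_\al(\th):=\prod_{x\in X}\P_\th(x)^{\al_x}.
\]
So every UMVUE is a function of $N_n$, and circuits may be taken to be sets of count vectors $\al$ with a common value of $|\al|$. Let $\sim$ be the smallest equivalence relation on $\Z_+^X$ under which the members of each circuit are equivalent, and call its classes \emph{blocks}. By \eqref{eq:circ}, the UMVUEs are exactly the functions of $N_n$ that are constant on blocks. For fixed $n$, this is the partition of \cite{KK}.

Different sample sizes are linked by the identity $\ell_{\al+\ga}=\ell_\al\ell_\ga$. Since $\ell_\ga>0$, translation by $\ga$ takes circuits to circuits. Hence
\begin{equation}\label{eq:cong}
\al\sim\be\implies\al+\ga\sim\be+\ga\qquad(\ga\in\Z_+^X).
\end{equation}
It follows that $\La:=\{\al-\be\colon\al\sim\be\}$ is a subgroup of $\Z^X$. Its orthogonal complement in $\R^X$ is $L$. Put
\[
\bLa:=\{v\in\Z^X\colon\langle f,v\rangle=0\text{ for all }f\in L\}.
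\]
Then $\bLa/\La$ is finite, $\Z^X/\bLa$ is torsion-free, and $|v|=0$ for $v\in\bLa$. Two count vectors give the same value of $S_n$ iff their difference lies in $\bLa$.

The next lemma is a form of a standard saturation property of binomial ideals; cf.\ \cite{ES}.

\begin{lemma}\label{lem:J}
There are a vector $\om\in\Z_+^X$ and a set $J\subseteq\Z_+^X$ such that $\om\in J$, $J+\Z_+^X\subseteq J$, and, for each coset $K$ of $\La$ in $\Z^X$, the set $K\cap J$ is either empty or a block.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Consider the pairs $(\al,\be)\in\Z_+^X\times\Z_+^X$ with $\al-\be\in\La$. By Dickson's lemma, there are finitely many minimal nonzero such pairs, say $(\al_i,\be_i)$. By repeated subtraction, every such pair is a sum of minimal ones. Write $\al_i-\be_i=\al_i'-\be_i'$ with $\al_i'\sim\be_i'$. Then \eqref{eq:cong} gives $\al_i+\be_i'=\be_i+\al_i'\sim\be_i+\be_i'$. With $\om:=\sum_i\be_i'$, we get $\al_i+\om\sim\be_i+\om$ for all $i$. Exchanging one summand at a time shows that $\al+\om\sim\be+\om$ for every pair under consideration.

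Thus any two vectors that are $\ge\om$ and congruent modulo $\La$ lie in one block. Take $J$ to be the union of all blocks containing a vector $\ge\om$. The inclusion $J+\Z_+^X\subseteq J$ follows from \eqref{eq:cong}.
\end{proof}

We shall also use the following result \cite{cassels}. It goes back to Lech's work \cite{lech} on the zeros of linear recurrences.

\begin{Cas}
Let $K$ be a finitely generated field extension of $\Q$, and let $B$ be a finite set of nonzero elements of $K$. For infinitely many primes $p$ there is an embedding of $K$ in the $p$-adic field $\Q_p$ that maps every element of $B$ to a $p$-adic unit.
\end{Cas}

Let $R$ be a finitely generated subring of $\R$, and let finitely many nonzero elements of $R$ be given. Put these elements and the nonzero generators of $R$ into $B$, and reduce modulo $p$. We obtain, for infinitely many $p$, a ring homomorphism $R\to\F_p$ that maps none of the given elements to zero.

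\begin{proof}[Proof of Theorem~\ref{th:main}]
Under (iii), $\E_\th(h\,|\,S_n)$ is a statistic, is unbiased for $b$, and is a function of $S_n$. So it is the UMVUE, and (ii) holds. Clearly (ii) implies (i). It remains to find $C$ such that (i) implies (iii).

Fix $\th,\th'\in\Th$ for now. For $n\ge k$, $A\subseteq\Z^X$ and $g\colon X^k\to\R$, put
\begin{align*}
M_n^\th(g,A)&:=\E_\th\,g\ii\{N_n\in A\},\\
D_n(A)&:=M_n^\th(h,A)\,M_n^{\th'}(1,A)-M_n^{\th'}(h,A)\,M_n^\th(1,A).
\end{align*}
Condition (iii) says that $D_n(K)=0$ for all $n\ge k$, all cosets $K$ of $\bLa$, and all $\th,\th'$.

Suppose that $T$ is a UMVUE of $b$ at a sample size $n\ge k$, and that it takes the value $\tau$ on a block $A$. The indicator $\ii\{N_n\in A\}$ is a UMVUE and $h-T$ is unbiased for zero. So \eqref{eq:orth} gives $M_n^\th(h,A)=\tau M_n^\th(1,A)$, and likewise for $\th'$. By Lemma~\ref{lem:J},
\begin{equation}\label{eq:block}
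D_n(K\cap J)=0\quad\text{for every coset $K$ of $\La$, if $n\in\NN(b)$ and $n\ge k$.}
\end{equation}

Step~1 below shows that \eqref{eq:block} forces certain polynomials in $n$ to be exponentially small on $\NN(b)$. Step~2 shows that (iii) holds if these polynomials vanish identically. Step~3 combines the two.

\medskip
\emph{Step 1: samples near a vertex of the range of $S_n$.}
A real linear space is not a finite union of proper subspaces. So there is $f\in L$ such that $f(x)=f(y)$ only when $e_x-e_y\in\bLa$. Subtracting a constant, assume that $\min f=0$. Let $X_0:=\{x\colon f(x)=0\}$ and $X_1:=X\setminus X_0$, and fix $o\in X_0$. For $\al\in\Z_+^X$, let $\al^1$ be the vector that agrees with $\al$ on $X_1$ and vanishes on $X_0$.

Let $\La'$ be the group generated by $\La$ and the vectors $e_x-e_o$, $x\in X_0$. Then $\La\subseteq\La'\subseteq\bLa$. Let
\[
J':=\{\al\in\Z_+^X\colon\al+\ga\in J\text{ for some $\ga\in\Z_+^X$ supported on }X_0\}.
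\]
Then $J'\supseteq J$. Also, $\al\in J'$ iff $\al^1\in J'$, because $J+\Z_+^X\subseteq J$.

Fix $v\in\Z^X$ with $|v|=0$, and put
\[
A_n:=(v+ne_o+\La)\cap J,\qquad A_n':=(v+ne_o+\La')\cap J'.
\]
Clearly $A_n\subseteq A_n'$. We have
\begin{equation}\label{eq:walk}
N_n-v-ne_o=\big(N_n^1-|N_n^1|e_o-v\big)+\sum_{i\le n\colon Y_i\in X_0}(e_{Y_i}-e_o).
\end{equation}
Hence $N_n\in A_n'$ iff $N_n^1\in\Xi$, where $\Xi$ is the set of all $\xi\in J'$ that are supported on $X_1$ and satisfy $\xi-|\xi|e_o-v\in\La'$. The set $\Xi$ does not depend on $n$. It is finite, since $\langle f,\xi\rangle=\langle f,v\rangle$ for $\xi\in\Xi$ and $f>0$ on $X_1$.

Let $q_\th:=\P_\th(X_0)$ and $(n)_j:=n(n-1)\cdots(n-j+1)$. For every $n\ge0$ and every $\xi\in\Z_+^X$ supported on $X_1$,
\[
\P_\th(N_n^1=\xi)=(n)_{|\xi|}\,q_\th^{\,n-|\xi|}\prod_{x\in X_1}\frac{\P_\th(x)^{\xi_x}}{\xi_x!}.
\]
Condition on the first $k$ observations and apply this formula to the other $n-k$. It follows that, for all $n\ge k$, $M_n^\th(g,A_n')$ equals $q_\th^n$ times a polynomial in $n$, and that this polynomial depends linearly on $g$. Therefore
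\begin{equation}\label{eq:Phi}
D_n(A_n')=(q_\th q_{\th'})^n\,\Phi_h(n)\quad\text{for all }n\ge k,
\end{equation}
where $\Phi_h=\Phi_h^{v,\th,\th'}$ is a polynomial depending linearly on $h$.

To compare $A_n$ with $A_n'$, condition on $Y_1,\dots,Y_k$ and on $N_n^1=\xi$, where $\xi\in\Xi$. The remaining observations that fall in $X_0$ are then independent with law $\P_\th(\cdot\,|\,X_0)$, and there are $n-O(1)$ of them. By \eqref{eq:walk}, the class of $N_n-v-ne_o$ in the finite group $\La'/\La$ is the position of a random walk after $n-O(1)$ steps. The step distribution charges $0$ and a set of generators, so the walk tends to the uniform law geometrically fast. Moreover, $\xi+\ga\in J$ for some fixed $\ga$ supported on $X_0$, and the conditional probability that $N_n\ge\xi+\ga$ fails is exponentially small.

Thus, with $a$ denoting the order of $\La'/\La$, the conditional probability of $\{N_n\in A_n\}$ is $1/a+O(\rho^n)$ for some $\rho\in(0,1)$. This is uniform over the finitely many conditions. Writing $\|g\|:=\max|g|$, we get
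\[
M_n^\th(g,A_n)=a^{-1}M_n^\th(g,A_n')+O\big(\|g\|\,\rho^nM_n^\th(1,A_n')\big),
\]
and likewise for $\th'$. The quantity $q_\th^{-n}M_n^\th(1,A_n')$ grows at most polynomially. So, after increasing $\rho$ within $(0,1)$,
\[
D_n(A_n)=(q_\th q_{\th'})^n\big(a^{-2}\Phi_h(n)+O(\|h\|\rho^n)\big).
\]
Now \eqref{eq:block} yields
\begin{equation}\label{eq:small}
|\Phi_h(n)|\le c\,\|h\|\,\rho^n\quad\text{if $n\in\NN(b)$ and $n\ge k$.}
\end{equation}
The constants $c$ and $\rho<1$ may depend on $\PP,k,v,\th,\th'$, but not on $h$ or $n$.

\medskip
\emph{Step 2: reduction modulo a prime.}
Suppose that $\Phi_h^{v,\th,\th'}$ is the zero polynomial for every $v$. Each coset of $\La'$ whose members have coordinate sum $n$ has the form $v+ne_o+\La'$ with $|v|=0$. So \eqref{eq:Phi} gives
\begin{equation}\label{eq:all}
D_n(K\cap J')=0\quad\text{for all $n\ge k$ and all cosets $K$ of $\La'$.}
\end{equation}
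Fix $j\ge k$ and $\al_0\in\Z_+^X$ with $|\al_0|=j$, and let $A:=(\al_0+\bLa)\cap\Z_+^X$. We claim that $D_j(A)=0$.

Let $G:=\bLa/\La'$, a finite group of some order $d$. Choose a nonzero $\ga_0\ge\om$ with coordinates so large that the finite set $\Ga:=(\ga_0+\bLa)\cap\Z_+^X$ meets each of the $d$ cosets of $\La'$ in $\ga_0+\bLa$. Put $m:=|\ga_0|$.

Fix an integer $t\ge1$. For $W\subseteq A\times\Ga^t$ and $g\in\{1,h\}$, define
\begin{align*}
M^\th(g,W)&:=\sum_{(\al,\ga_1,\dots,\ga_t)\in W}M_j^\th(g,\{\al\})\prod_{i=1}^t\P_\th(N_m=\ga_i),\\
\Delta(W)&:=M^\th(h,W)\,M^{\th'}(1,W)-M^{\th'}(h,W)\,M^\th(1,W).
\end{align*}
Let $R$ be the subring of $\R$ generated by $1$ and the values of $h$, $\P_\th$ and $\P_{\th'}$. It contains all the numbers $\Delta(W)$ and $D_n(\cdot)$. There are only finitely many sets $W$. By Cassels' theorem, there are therefore arbitrarily large primes $p$ admitting a homomorphism $\pi\colon R\to\F_p$ such that
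\begin{equation}\label{eq:lift}
\pi(\Delta(W))=0\implies\Delta(W)=0\qquad\text{for every }W\subseteq A\times\Ga^t.
\end{equation}
Identify $\Z^X/\bLa$ with $\Z^r$. Take such a prime $p$ larger than $d$ and larger than the absolute values of all coordinates of the images in $\Z^r$ of the vectors $\al-\al_0$ and $\ga-\ga_0$, where $\al,\ga\in\Z_+^X$, $|\al|=j$, $|\ga|=m$.

Put
\[
n:=j+m(p+p^2+\dots+p^t),\qquad K:=\al_0+(p+p^2+\dots+p^t)\ga_0+\La'.
\]
Let $W$ be the set of all tuples $(\al,\ga_1,\dots,\ga_t)$ of vectors in $\Z_+^X$ with $|\al|=j$, $|\ga_i|=m$, and
\begin{equation}\label{eq:digits}
\al+p\ga_1+\dots+p^t\ga_t\in K\cap J'.
\end{equation}
For such a tuple, let $u_0,u_1,\dots,u_t\in\Z^r$ be the images of $\al-\al_0,\ga_1-\ga_0,\dots,\ga_t-\ga_0$. Then $\sum_ip^iu_i=0$, and all coordinates of the $u_i$ are less than $p$ in absolute value. So $u_0=0$, then $u_1=0$, and so on. Thus $W\subseteq A\times\Ga^t$.

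Introduce indeterminates $z=(z_x)_{x\in X}$, and let $\sigma(z):=\sum_x\P_\th(x)z_x$. By independence,
\[
\sum_\be M_n^\th(g,\{\be\})\,z^\be=\Big(\sum_\al M_j^\th(g,\{\al\})\,z^\al\Big)\prod_{i=1}^t\sigma(z)^{mp^i}.
\]
Apply $\pi$ to the coefficients. Over $\F_p$, raising a polynomial to the power $p^i$ amounts to replacing each $z_x$ by $z_x^{p^i}$, as in the usual proof of Lucas' congruence. So $\sigma(z)^{mp^i}$ has the same image as $\sum_\ga\P_\th(N_m=\ga)z^{p^i\ga}$. Summing the coefficients of $z^\be$ over $\be\in K\cap J'$, we obtain
\[
\pi\big(M_n^\th(g,K\cap J')\big)=\pi\big(M^\th(g,W)\big),
\]
and likewise for $\th'$. Hence $\pi(\Delta(W))=\pi(D_n(K\cap J'))$, which is zero by \eqref{eq:all}. By \eqref{eq:lift}, the real number $\Delta(W)$ is zero.

We now read this identity probabilistically. Let $\ga_1,\dots,\ga_t$ be independent, each with the $\P_\th$-law of $N_m$ given $N_m\in\Ga$. For $\al\in A$, let $w_\th(\al)$ be the probability that \eqref{eq:digits} holds. Then
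\[
M^\th(g,W)=\P_\th(N_m\in\Ga)^t\sum_{\al\in A}M_j^\th(g,\{\al\})\,w_\th(\al).
\]
Define $w_{\th'}$ in the same way. The identity $\Delta(W)=0$ becomes
\begin{multline}\label{eq:weighted}
\sum_{\al,\al'\in A}w_\th(\al)\,w_{\th'}(\al')\Big(M_j^\th(h,\{\al\})\,M_j^{\th'}(1,\{\al'\})\\
-M_j^\th(1,\{\al\})\,M_j^{\th'}(h,\{\al'\})\Big)=0.
\end{multline}

Let $\ep>0$ be the least mass that either of the two conditional laws gives to a point of $\Ga$. It depends neither on $t$ nor on $p$. The vector in \eqref{eq:digits} lies in $K$ iff
\[
\sum_{i=1}^tp^i(\ga_i-\ga_0)=\al_0-\al\quad\text{in }G.
\]
Since $p>d$, multiplication by $p^i$ permutes $G$. By the choice of $\ga_0$, each summand therefore takes every value in $G$ with probability at least $\ep$. So its law is a mixture in which the uniform law has weight $\ep$. It follows that the displayed equation holds with probability within $(1-\ep)^t$ of $1/d$.

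Next, if some $\ga_i$ equals $\ga_0$, then the vector in \eqref{eq:digits} is $\ge\om$ and so belongs to $J\subseteq J'$. The probability that no $\ga_i$ equals $\ga_0$ is at most $(1-\ep)^t$. Consequently,
\[
|w_\th(\al)-1/d|\le2(1-\ep)^t\quad\text{for all }\al\in A,
\]
and the same bound holds for $w_{\th'}$. Let $t\to\infty$ in \eqref{eq:weighted}, choosing a suitable prime for each $t$. In the limit we get $d^{-2}D_j(A)=0$, as claimed.

\medskip
\emph{Step 3: interpolation.}
Let $\HH_0$ be the linear space of all $h\colon X^k\to\R$ such that $\Phi_h^{v,\th,\th'}=0$ for all triples $(v,\th,\th')$. By Step~2, each $h\in\HH_0$ satisfies (iii), and hence (ii). Let $\HH_1$ be a complement of $\HH_0$ in $\R^{X^k}$. If $\HH_1=\{0\}$, there is nothing left to prove.

Otherwise, by finite dimensionality, $\HH_0$ is already defined by a finite nonempty set of triples. Let $\|\Phi\|_1$ denote the sum of the absolute values of the coefficients of a polynomial $\Phi$. The maximum of $\|\Phi_h\|_1$ over the chosen triples is a norm on $\HH_1$. So, for some $c_1>0$,
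\begin{equation}\label{eq:norm}
\max\|\Phi_h\|_1\ge c_1\|h\|\quad\text{for all }h\in\HH_1.
\end{equation}
For the chosen triples and all $h$, the degrees of the $\Phi_h$ are bounded by some integer $l$, and \eqref{eq:small} holds with common $c$ and $\rho$. Choose $n_*\ge k$ such that $(l+1)\,c\,\rho^n(n+2)^l<c_1$ for all $n\ge n_*$, and put $C:=n_*+l$.

Suppose that (i) holds. Then $\NN(b)$ contains distinct integers $n_0,\dots,n_l\ge n_*$. Write $h=h_0+h_1$ with $h_0\in\HH_0$ and $h_1\in\HH_1$. Since UMVUEs form a linear space and $h_0$ satisfies (ii), the expectation of $h_1$ has a UMVUE at each of these sample sizes. So \eqref{eq:small} applies to $h_1$ at $n_0,\dots,n_l$. By Lagrange's formula,
\[
\Phi_{h_1}(y)=\sum_{i=0}^l\Phi_{h_1}(n_i)\prod_{j\ne i}\frac{y-n_j}{n_i-n_j}.
\]
The norm $\|\cdot\|_1$ is submultiplicative, and each factor in the product has norm $(1+n_j)/|n_i-n_j|\le n_i+2$. If $h_1\ne0$, this gives $\|\Phi_{h_1}\|_1<c_1\|h_1\|$ for each of the chosen triples, contrary to \eqref{eq:norm}. Hence $h\in\HH_0$, and (iii) holds.
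\end{proof}

The two remaining proofs use the following distributions. Fix $k\ge2$. To the set $\{0,1,\dots,k\}$ adjoin two more points, $0'$ and $0''$. Define a score $\zeta$ by $\zeta(0')=\zeta(0'')=0$ and $\zeta(x)=x$ otherwise. For $\eta\in\R^k$ and $t>0$, let $Q_{\eta,t}(x)$ be proportional to
\[
w_t(x)\exp\big(\eta_1\zeta(x)+\dots+\eta_k\zeta(x)^k\big),
\]
where $w_t(0')=t$, $w_t(0'')=1+t$, and $w_t(x)=1$ otherwise. Let $\mu_i$ be the $i$th moment of the score, and let $Z_i$ be the sum of the $i$th powers of the scores in a sample.

\begin{proof}[Proof of Theorem~\ref{th:sets}]
If $\NN(b)$ is infinite, apply Theorem~\ref{th:main} with the least $k$ at which $b$ is unbiasedly estimable. This gives $\NN(b)=\{k,k+1,\dots\}$. Every such set occurs: take $b(\th)=\th^k$ in Bernoulli trials with success probability $\th\in(0,1)$.

Now let $B$ be a finite set of positive integers, and put $k:=\#B+2$ and $m:=2^{k-1}\ge k$. Consider $n$ observations from the model $\{Q_{\eta,t}\colon\eta_k=0\}$, and let $V:=(Z_1,\dots,Z_{k-1})$.

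The UMVUEs are exactly the functions of $V$. Indeed, $V$ is complete and sufficient for each fixed $t$, so its functions are UMVUEs. Conversely, three samples that differ only in having $0$, $0'$ or $0''$ in one position form a circuit. Also, samples from $\{0,\dots,k\}$ with the same $V$ have the same likelihood function. By \eqref{eq:circ}, every UMVUE is a function of $V$.

Next, $\mu_k$ has no UMVUE when $n\ge m$. If it had one, then by \eqref{eq:orth} that estimator would equal $\E(Z_k\,|\,V)/n$, which would thus be free of $t$. Let $\nu=(\nu_0,\dots,\nu_k)$ be the count vector of the scores. Two such vectors of size $n$ have the same $V$ iff they differ by an integer multiple of
\[
\delta:=\Big((-1)^x\binom kx\Big)_{x=0}^k .
\]
So on a level set of $V$ we have $Z_k=\mathrm{const}+(-1)^kk!\,\nu_0$. The conditional probability of a value of $\nu_0$ is proportional to $(2+2t)^{\nu_0}$ times a factor free of the parameters. The positive and negative parts of $\delta$ both have size $m$. Hence, for $n\ge m$, there is a level set on which $\nu_0$ takes at least two values. On it, the conditional mean of $\nu_0$ is strictly increasing in $t$, a contradiction.

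For real $c_1,\dots,c_k$, let
\[
b:=\sum_{j=1}^kc_j\,\mu_1^{\,j-1}\mu_{k-j+1}.
\]
For $n\ge k$, an unbiased estimator of $\mu_1^{\,j-1}\mu_{k-j+1}$ is
\[
\frac1{(n)_j}\sum\zeta(Y_{i_1})\cdots\zeta(Y_{i_{j-1}})\,\zeta(Y_{i_j})^{k-j+1},
\]
where the sum is over distinct indices $i_1,\dots,i_j\le n$. By M\"obius inversion over the partitions of $\{1,\dots,j\}$, this sum equals $(-1)^{j-1}(j-1)!\,Z_k$ plus a polynomial in $V$. So $b$ has an unbiased estimator that is a function of $V$ plus $\kappa(n)Z_k/(n)_k$, where
\[
\kappa(n):=\sum_{j=1}^k(-1)^{j-1}(j-1)!\,c_j\,(n-j)_{k-j}.
\]
For $n\ge m$, it follows that $b$ has a UMVUE iff $\kappa(n)=0$. The polynomials $(n-j)_{k-j}$ have degrees $k-1,\dots,0$, so the $c_j$ can be chosen to make $\kappa(n)=\prod_{a\in B}(n-ma)$.

Finally, treat each group of $m$ observations as a single observation. The new model satisfies \eqref{eq:pos}, the function $b$ is unbiasedly estimable from one new observation, and $\NN(b)=\{n\ge1\colon\kappa(mn)=0\}=B$.
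\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:several}]
Take $k=2$. Consider a sample of size $m\ge2$ from $Q_{(\eta,\lambda),t}$ and an independent sample of size $m'\ge2$ from $Q_{(\eta',-\lambda),1}$, where $\eta,\eta',\lambda\in\R$ and $t>0$. Mark the moments and power sums of the second sample with primes, and put $V:=(Z_1,Z_1',Z_2-Z_2')$.

As in the preceding proof, the UMVUEs are exactly the functions of $V$. Namely, $V$ is complete and sufficient for fixed $t$. Replacing $0'$ or $0''$ by $0$ in either sample does not change a UMVUE, by \eqref{eq:circ}. After these replacements, $V$ determines the likelihood function.

On a level set of $V$, we again have $Z_2=\mathrm{const}+2\nu_0$, and $t$ enters the conditional law only through the factor $(2+2t)^{\nu_0}$. Adding $\delta=(1,-2,1)$ to the score counts of both samples preserves $V$. Since $m,m'\ge2$, some level set thus contains two values of $\nu_0$. Therefore $\mu_2$ has no UMVUE.

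The functions $b_1:=\mu_2-\mu_2'$ and $b_2:=\mu_1^2+\mu_2'$ have the unbiased estimators
\[
\frac{Z_2}{m}-\frac{Z_2'}{m'}\qquad\text{and}\qquad\frac{Z_1^2-Z_2}{m(m-1)}+\frac{Z_2'}{m'}.
\]
Up to functions of $V$, these are $\big(\frac1m-\frac1{m'}\big)Z_2$ and $\big(\frac1{m'}-\frac1{m(m-1)}\big)Z_2$. Hence
\begin{equation}\label{eq:two}
\text{$b_1$ has a UMVUE iff $m'=m$;\quad $b_2$ has a UMVUE iff $m'=m(m-1)$.}
\end{equation}

Put $q(x):=x(x-1)$. By introducing auxiliary unknowns, the equation $F=0$ in integers $\ge2$ can be rewritten as a finite system in integers $n_1,\dots,n_s\ge2$, with equations of the two forms
\[
n_i+n_j=n_l\qquad\text{and}\qquad q(n_i)=n_l,
\]
where indices may coincide. To see this, write $F=0$ as an equality of two nonzero polynomials with positive even coefficients. Both sides can be built from the unknowns and the constant $2$ by additions and multiplications, and all intermediate values are at least $2$. The constant $2$ is defined by $q(x)=x$, and a product $w=xy$ is defined by $q(x+y)=q(x)+q(y)+w+w$.

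For each equation of the system take an independent copy of the two-sample model, with its own parameters. An observation in the $i$th of the $s$ samples will be a tuple of independent components, assigned as follows. For an equation $n_i+n_j=n_l$, add one component from the first distribution of its copy to the observations of sample $i$, another to those of sample $j$, and one component from the second distribution to those of sample $l$. Attach the function $b_1$ to this copy. For an equation $q(n_i)=n_l$, do the same without sample $j$, and attach $b_2$. Let $b$ be the sum of the attached functions. In the parameters $e^\eta,e^{\eta'},e^\lambda,t$ of the copies, the model and $b$ are rational.

The whole experiment is a product of two-sample experiments with separate parameters. In these factors, $(m,m')$ equals $(n_i+n_j,n_l)$ or $(n_i,n_l)$. In particular, $b$ is unbiasedly estimable.

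The function $b$ has a UMVUE iff each summand has one in its own factor. Indeed, a UMVUE of a factor satisfies \eqref{eq:orth} in the product, as one sees by first integrating $H$ over the other factors; cf.\ \cite[Theorem~2]{KM16}. Conversely, integrate a UMVUE of $b$ over all factors but one, at fixed values of their parameters. The result satisfies \eqref{eq:orth} in the remaining factor, and it is unbiased for the corresponding summand plus a constant.

By \eqref{eq:two}, then, $b$ has a UMVUE exactly when $(n_1,\dots,n_s)$ solves the system. The last assertion of the theorem follows from the Davis--Putnam--Robinson--Matiyasevich theorem \cite{mat}, by which no algorithm decides whether an integer polynomial has a zero in nonnegative integers or, after a shift, in integers $\ge2$.
\end{proof}

\end{document}
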